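# The Kantorovich Constant Is the Approximation Threshold for System Identification with a Region-of-Attraction Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the kernel-based identification of a vector field together with a quadratic Lyapunov function that encodes prior knowledge of the region of attraction. This problem is bilinear. Khosravi and Smith made it convex by weighting the cost with the unknown Lyapunov matrix, which changes the minimizer. We ask how much fit must be given up for tractability. Relative to the best model whose Lyapunov matrix lies between $I$ and $\kappa I$, the answer is exactly the Kantorovich constant $K(\kappa)=(\kappa+1)^2/(4\kappa)$. A single semidefinite program attains this ratio for every diagonal kernel and every data set, whereas the earlier program can lose a factor of order $\kappa^2$. In state dimension $n$, every ratio strictly between $1$ and $K(\kappa)$ is attained by $2^{O(n^2\log n)}$ such programs. Under the exponential time hypothesis, every such ratio requires time $2^{n^2/\mathrm{polylog}\,n}$, already for cubic or Gaussian kernels. The two convex estimators are compared on an example.

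## 1 Introduction

Stability of an identified model is commonly enforced by estimating a Lyapunov function along with the dynamics. The Lyapunov inequality is bilinear in these two unknowns, and bilinear matrix inequalities are NP-hard in general [1]. The usual remedy is to alter the cost until a change of variables makes the problem convex. The resulting model is stable, but it need not be the stable model that fits best.

In [2], this is done for linear systems by weighting the least-squares cost with the Lyapunov matrix. In [3], Khosravi and Smith use such a weighting for nonlinear systems in a reproducing kernel Hilbert space (RKHS), with the Lyapunov inequality imposed on a known part of the region of attraction (ROA). The same change of variables appears in [4]. Convex upper bounds on simulation and equation errors are derived in [5, 6], with conditions under which they are tight. In [7], a linear estimate is projected onto the stable matrices with statistical guarantees, and in [8] stability is obtained by restricting the kernel and the norm of the model. To our knowledge, the best achievable ratio between the cost of a tractable estimator and the constrained optimum has not been determined in any of these settings.

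In this paper, we determine this ratio for the problem of [3] with diagonal kernels. We first give a convex program whose ratio is the Kantorovich constant $K(\kappa)\approx\kappa/4$. We then show that this constant cannot be lowered. NP-hardness alone would say little here, because the method of [3] already uses a grid whose size is exponential in $n$. We prove that any smaller ratio takes time exponential in nearly $n^2$, which is essentially the cost of enumerating all Lyapunov matrices.

Several ingredients are borrowed. The secant bound behind our program is the classical proof of the Kantorovich inequality [9], and measuring distance from the unconstrained estimate is customary for linear systems [2, 7]. Our reduction passes through the maximization of a norm over a polytope, whose inapproximability is due to Brieden [10]. It groups $N$ constraints into about $\sqrt N$ blocks, as in [11], and starts from the PCP theorem of [12].

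## 2 Notations and Preliminaries

The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $a_+:=\max(a,0)$. We write $A\preceq B$ if $B-A$ is positive semidefinite. The function
$$K(\kappa):=\frac{(\kappa+1)^2}{4\kappa}$$
is strictly increasing on $[1,\infty)$.

Let $\Omega\subset\mathbb R^n$ be a compact neighborhood of the origin. Let $\mathsf k$ be a scalar $C^4$ kernel on an open set containing $\Omega$, with RKHS $\mathcal H$. Values and first derivatives of functions in $\mathcal H$ are reproduced by the sections of $\mathsf k$ and their derivatives [13]. The RKHS of the diagonal kernel $\mathsf kI$ is $\mathcal H^n$, with $\|f\|_{\mathcal H}^2=\sum_i\|f_i\|_{\mathcal H}^2$.

The *exponential time hypothesis* (ETH) states, in one of its equivalent forms, that 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ [14].

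A *label cover instance* with $h$ labels is a bipartite multigraph with a map $\pi_t:\{1,\dots,h\}\to\{1,\dots,h\}$ for each edge $t=(v,w)$. A labeling of the vertices satisfies $t$ if $\pi_t$ sends the label of $v$ to the label of $w$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

**Theorem 1** ([12, Theorem 1.2]). *For every $\eta>0$ there are constants $h,C_0$ and a polynomial-time map from 3-SAT formulas with $s$ clauses to label cover instances with $h$ labels and at most $s(\log s)^{C_0}$ edges, such that the value is $1$ if the formula is satisfiable and at most $\eta$ otherwise.*

## 3 Problem Statement

The data are states $x_l$ and measured velocities $y_l$, for $1\le l\le m$. Given $\lambda>0$, the cost of $f\in\mathcal H^n$ is
$$J(f):=\sum_{l=1}^m\|y_l-f(x_l)\|^2+\lambda\|f\|_{\mathcal H}^2 .$$
For $\mathcal Z\subseteq\Omega$ and $\epsilon>0$, let $\mathcal G$ be the set of $g\in\mathcal H^n$ such that
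$$g(0)=0,\qquad \tfrac12\big(\mathrm Dg(0)+\mathrm Dg(0)^{\mathsf T}\big)\preceq-\epsilon I,\qquad z^{\mathsf T}g(z)\le-\epsilon\|z\|^2\quad\forall z\in\mathcal Z .$$
This set is closed and convex, and we assume that it is non-empty. The condition $Pf\in\mathcal G$ says that $V(z)=\frac12z^{\mathsf T}Pz$ decreases along $f$ on $\mathcal Z$ and near the origin. Define
$$\mathcal P_\kappa:=\{P=P^{\mathsf T}: I\preceq P\preceq\kappa I\},\qquad \mathcal F_\kappa:=\{P^{-1}g: P\in\mathcal P_\kappa,\ g\in\mathcal G\},\qquad J^*_\kappa:=\inf_{\mathcal F_\kappa}J .$$
For $\kappa=\infty$ the upper bound on $P$ is dropped. The bilinear problem of [3], with identity weights, is the case $\kappa=\infty$, $\epsilon=1$. Multiplying $\epsilon$, $f$ and all $y_l$ by a common factor only rescales $J$, so the value of $\epsilon$ does not affect approximation ratios.

In [3], $\mathcal Z$ is an *$(\alpha,\beta)$-grid*: a finite subset of $\Omega\setminus\{0\}$ such that the balls $\mathcal B(z,\alpha\|z\|)$, $z\in\mathcal Z$, and $\mathcal B(0,\beta)$ cover $\Omega$. The bilinear problem is replaced there by the convex program
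$$\min_{P\succeq I,\ g\in\mathcal G}\ \sum_{l=1}^m\|Py_l-g(x_l)\|^2+\lambda\|g\|_{\mathcal H}^2 . \tag{1}$$
For $f=P^{-1}g$, this objective lies between $J(f)$ and $\|P\|^2J(f)$. Hence (1) returns a model of cost at most $\kappa^2J_\kappa^*$. Section 5 shows that this order is attained.

**Problem.** *Given $\kappa>1$, find the smallest $\rho$ such that a model in $\mathcal F_\infty$ of cost at most $\rho J^*_\kappa$ can always be computed with effort polynomial in the size of the data and the grid.*

Upper bounds will be stated as numbers of semidefinite programs of polynomial size. The lower bound concerns arbitrary algorithms.

## 4 Main Results: The Approximation Threshold

### 4.1 A Convex Formulation with Ratio $K(\kappa)$

For scalar or vector-valued functions, define
$$\langle f,g\rangle_D:=\sum_l f(x_l)^{\mathsf T}g(x_l)+\lambda\langle f,g\rangle_{\mathcal H}.$$
The associated norm is equivalent to $\|\cdot\|_{\mathcal H}$. Let $\check f$ be the kernel ridge estimate, that is, the unconstrained minimizer of $J$. The quadratic part of $J$ is $\|f\|_D^2$, so the *excess cost* is
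$$E(f):=J(f)-J(\check f)=\|f-\check f\|_D^2 .$$
Since the kernel is diagonal, $\langle f,Ag\rangle_D=\sum_{i,j}A_{ij}\langle f_i,g_j\rangle_D$ for every matrix $A$. Thus symmetric matrices act as self-adjoint operators on $\mathcal H^n$, and their order is preserved. In particular,
$$E(P^{-1}g)=\big\langle g-P\check f,\ P^{-2}(g-P\check f)\big\rangle_D . \tag{2}$$
We replace $P^2$ by its secant over $[1,\kappa]$:
$$Q(P):=(\kappa+1)P-\kappa I,\qquad S(P,g):=\big\langle g-P\check f,\ Q(P)^{-1}(g-P\check f)\big\rangle_D .$$

**Theorem 2.** *Let $1\le\kappa<\infty$. The function $S$ is jointly convex on $\mathcal P_\kappa\times\mathcal G$ and attains its minimum $S^*$. For any minimizer $(\hat P,\hat g)$, the model $\hat f:=\hat P^{-1}\hat g\in\mathcal F_\kappa$ satisfies*
$$S^*\le\inf_{\mathcal F_\kappa}E\le E(\hat f)\le K(\kappa)\,S^* . \tag{3}$$
*In particular, $J(\hat f)\le K(\kappa)J^*_\kappa$.*

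*Proof.* For $p\in[1,\kappa]$, we have
$$Q(p)-p^2=(p-1)(\kappa-p)\ge0,\qquad K(\kappa)p^2-Q(p)=K(\kappa)\Big(p-\frac{2\kappa}{\kappa+1}\Big)^2\ge0 .$$
Therefore $P^2\preceq Q(P)\preceq K(\kappa)P^2$ on $\mathcal P_\kappa$. Inverting and using (2), we obtain
$$S(P,g)\le E(P^{-1}g)\le K(\kappa)\,S(P,g). \tag{4}$$
Completing the square gives
$$S(P,g)=\sup_{\chi\in\mathcal H^n}\ 2\langle\chi,g-P\check f\rangle_D-\langle\chi,Q(P)\chi\rangle_D .$$
This is a supremum of continuous affine functions of $(P,g)$, so $S$ is convex and weakly lower semicontinuous. The feasible set is closed and convex, $\mathcal P_\kappa$ is compact, and $S\ge\kappa^{-2}\|g-P\check f\|_D^2$. Hence the minimum is attained, and (3) follows from (4). The last claim follows because $J=J(\check f)+E$ and $J(\check f)\ge0$. ∎

For finite $\mathcal Z$, let $\mathcal V\subseteq\mathcal H$ be spanned by the sections of $\mathsf k$ at the origin, at the $x_l$ and at the points of $\mathcal Z$, together with the $n$ derivative sections at the origin. Let $\psi$ be a column of functions forming a basis of $\mathcal V$ that is orthonormal for $\langle\cdot,\cdot\rangle_D$. By the representer theorem, $\check f=\check A\psi$ for some matrix $\check A$.

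**Proposition 3.** *For finite $\mathcal Z$, a minimizer $(P,A\psi)$ of $S$ is obtained from the semidefinite program*
$$\min_{P,A,X}\ \operatorname{tr}X\quad\text{s.t.}\quad\begin{bmatrix}Q(P)&A-P\check A\\ (A-P\check A)^{\mathsf T}&X\end{bmatrix}\succeq0,\quad P\in\mathcal P_\kappa,\quad A\psi\in\mathcal G, \tag{5}$$
*whose size is polynomial in $n$, $m$ and $|\mathcal Z|$.*

*Proof.* Write $g\in\mathcal G$ as $g^\parallel+g^\perp$ by projecting each component onto $\mathcal V$ in $\mathcal H$. By the reproducing property, $g^\perp$ vanishes at the origin, at the $x_l$ and on $\mathcal Z$, and $\mathrm Dg^\perp(0)=0$. Hence $g^\parallel\in\mathcal G$, and the components of $g^\perp$ are also $D$-orthogonal to $\mathcal V$. It follows that
$$S(P,g)=S(P,g^\parallel)+\langle g^\perp,Q(P)^{-1}g^\perp\rangle_D\ge S(P,g^\parallel).$$
Finally, $S(P,A\psi)=\operatorname{tr}\big[(A-P\check A)^{\mathsf T}Q(P)^{-1}(A-P\check A)\big]$, and a Schur complement gives (5). ∎

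**Remark 1.** If the true vector field $f_0$ belongs to $\mathcal F_\kappa$, then (3) and the triangle inequality give
$$\|\hat f-f_0\|_D\le\big(1+\sqrt{K(\kappa)}\big)\|\check f-f_0\|_D .$$
Thus $\hat f$ inherits every convergence rate of kernel ridge regression in this norm. Moreover, $J(\check f)+S^*$ is a computable lower bound on the non-convex optimum $J^*_\kappa$.

**Remark 2.** The Lyapunov inequality on $\Omega$ certifies the sublevel sets of $V$ that lie in $\Omega$. To place a whole ball of radius $R$ in the ROA, it suffices to impose the inequality on the ball of radius $\sqrt\kappa R$. Theorem 2 covers this case, since it holds for every non-empty closed convex set $\mathcal G$.

### 4.2 Ratios Below $K(\kappa)$

Smaller ratios are obtained by subdividing $\mathcal P_\kappa$.

**Theorem 4.** *For finite $\mathcal Z$ and $\delta>0$, a model in $\mathcal F_\kappa$ of cost at most $(1+\delta^2)J_\kappa^*$ is obtained by solving at most $(1+2\kappa n/\delta)^{n(n+1)/2}$ semidefinite programs of polynomial size.*

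*Proof.* Every $P\in\mathcal P_\kappa$ satisfies $\|P-P_0\|\le\delta$ for some symmetric $P_0$ with entries in $(\delta/n)\mathbb Z\cap[-\kappa,\kappa]$. On the convex set $\{P\in\mathcal P_\kappa:\|P-P_0\|\le\delta\}$, the function
$$Q_0(P):=P^2-(P-P_0)^2+\delta^2I$$
is affine and satisfies $P^2\preceq Q_0(P)\preceq(1+\delta^2)P^2$. The proofs of Theorem 2 and Proposition 3 apply on each non-empty such set, with $Q_0$ in place of $Q$ and $1+\delta^2$ in place of $K(\kappa)$. We keep the best model found. ∎

Our main result is that this enumeration is essentially unavoidable for every ratio below $K(\kappa)$. We fix one kernel in each dimension, subject to the following condition.

**Assumption 1.** The set $\Omega$ is the closed ball of radius $2$ about the origin. There are a constant $C_1$ and, for each $n\ge2$, a smooth function $\omega$ with $1\le\omega\le C_1$ on $\Omega$, such that $\omega p\in\mathcal H$ and $\|\omega p\|_{\mathcal H}\le n^{C_1}$ for every monomial $p$ of degree one or three.

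Expanding the kernel in a power series shows that this holds for $(1+z^{\mathsf T}z')^d$ with fixed $d\ge3$, taking $\omega=1$. It also holds for the Gaussian kernel $e^{-\gamma\|z-z'\|^2}$, taking $\omega=e^{\gamma(4-\|z\|^2)}$. Adding another kernel preserves it.

**Theorem 5.** *Suppose that ETH and Assumption 1 hold, and let $\kappa>1$ and $1<\rho<K(\kappa)$. There is a constant $C$ such that no algorithm running in time $2^{n^2/(\log n)^C}$ can distinguish*
$$J^*_\kappa\le\tau\qquad\text{from}\qquad J^*_\infty>\rho\tau .$$
*This holds with at most $n^2$ samples, and with the data, $\lambda$ and $\tau$ given by rationals of $O(\log n)$ bits. It holds both for $\mathcal Z=\Omega$ and for $(\alpha,\beta)$-grids $\mathcal Z$ of size $2^{\Theta(n\log n)}$, where $\alpha=\beta$ is any fixed negative integer power of $n$.*

Consequently, the ratio $\rho$ is out of reach in this time even for estimators that may return a Lyapunov matrix of arbitrary condition number. Since $K$ is unbounded, the bilinear problem of [3] admits no constant ratio in time polynomial in the grid size. On the grids of Theorem 5, the effort jumps from $|\mathcal Z|^{O(1)}$ at the ratio $K(\kappa)$ to $|\mathcal Z|^{(\log|\mathcal Z|)^{1\pm o(1)}}$ at every fixed smaller ratio above one.

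The proof occupies the rest of this section. Implicit constants may depend on $\kappa$, $\rho$ and $C_1$, and $n$ is taken sufficiently large.

### 4.3 From Vector Fields to Lyapunov Matrices

We first eliminate the vector field. For $P\succ0$, define the scale-invariant function
$$\Phi(P):=\sum_{l=1}^m\frac{(x_l^{\mathsf T}Py_l)_+^2}{\|Px_l\|^2}.$$

**Proposition 6.** *Let Assumption 1 hold, let $\epsilon=n^{-2}$, and let $\{x_l\}\subseteq\mathcal Z\subseteq\Omega$. Suppose that $\|y_l\|\le n^8$, that each $x_l$ has exactly two non-zero coordinates, both at least $n^{-14}$, and that different samples have different supports. There is an integer constant $C_2$ such that, for $\lambda=n^{-C_2}$,*
$$J^*_\infty\ge\inf_{P\succ0}\Phi(P),\qquad\sqrt{J^*_\kappa}\le\inf_{P\in\mathcal P_\kappa}\sqrt{\Phi(P)}+O(1/n).$$

*Proof.* The $l$-th term of $\Phi(P)$ is the squared distance from $y_l$ to the half-space $\{w:x_l^{\mathsf T}Pw\le0\}$. If $Pf\in\mathcal G$, then $f(x_l)$ lies in this half-space. This gives the first inequality.

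For the second, fix $P\in\mathcal P_\kappa$, and let $w_l$ be the projection of $y_l$ onto the half-space. For a given $l$, write
$$x_l=\mu e_i+\nu e_j,\qquad v:=Pw_l/\omega(x_l),\qquad v':=v-v_ie_i-v_je_j ,$$
and consider the homogeneous cubic field
$$g_l(z):=\frac{z_iz_j}{\mu\nu}\left(\frac{v_iz_j}{\nu}\,e_i+\frac{v_jz_i}{\mu}\,e_j+\frac{z_iv'-(z^{\mathsf T}v')e_i}{\mu}\right).$$
We have $g_l(x_l)=v$, and $g_l$ vanishes at the other samples because their supports differ from $\{i,j\}$. Moreover,
$$z^{\mathsf T}g_l(z)=\Big(\frac{z_iz_j}{\mu\nu}\Big)^2x_l^{\mathsf T}v\le0\qquad\forall z\in\mathbb R^n .$$
Hence $g(z):=\omega(z)\big(\sum_lg_l(z)-\epsilon z\big)$ belongs to $\mathcal G$, and $f:=P^{-1}g$ satisfies $\|f(x_l)-w_l\|=O(n^{-2})$. Since $m\le n^2$, the square root of the fitting error of $f$ is at most $\sqrt{\Phi(P)}+O(1/n)$. All coefficients of the $g_l$ are bounded by $n^{O(1)}$, so $\|f\|_{\mathcal H}\le n^{O(1)}$. Choosing $C_2$ such that $\lambda\|f\|_{\mathcal H}^2\le n^{-2}$ completes the proof. ∎

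A sample close to $(x,y)=(e_i,e_i)$ contributes about $P_{ii}^2/\|Pe_i\|^2$ to $\Phi$. On $\mathcal P_\kappa$, this quotient ranges from $1/K(\kappa)$ to $1$. We will add samples that allow the rows of $P$ to have substantial off-diagonal parts only when they encode a good labeling.

### 4.4 Controlling the Condition Number

About $n^2$ labels must be stored in $P$ without spoiling its spectrum. This is achieved by a suitable choice of signs. The entrywise product is denoted by $\circ$.

**Proposition 7.** *Given $\eta\in(0,1)$ and $h$, there is a perfect square $\Gamma$ with the following property. For large $r$ and $q=\Gamma r$, one can list, in time $2^{O(\log^2r)}$, a family $\mathcal S\subseteq\{\pm1\}^{r\times hq}$ such that for every $U\in\{0,1\}^{r\times hq}$ with $q$ ones in each row, some $\Sigma\in\mathcal S$ satisfies $\|\Sigma\circ U\|\le(1+\eta)\sqrt q$.*

*Proof.* First let $\Sigma$ have independent uniform signs, and set $M:=\Sigma\circ U/\sqrt q$. For a unit vector $\xi\in\mathbb R^r$,
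$$q\|M^{\mathsf T}\xi\|^2=\sum_{k=1}^{hq}Z_k^2,\qquad Z_k:=\sum_i\Sigma_{ik}U_{ik}\xi_i .$$
The $Z_k$ are independent and sub-Gaussian with an absolute constant, and $\sum_k\mathbb EZ_k^2=q$. Bernstein's inequality [15, Theorem 2.8.1] gives an absolute constant $c_0>0$ such that
$$\Pr\Big(\big|\|M^{\mathsf T}\xi\|^2-1\big|>\eta/2\Big)\le2e^{-c_0\eta^2q/h}.$$
The unit sphere has a $\frac14$-net of at most $9^r$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [15, Section 4.4]. Choosing $\Gamma$ with $c_0\eta^2\Gamma/h\ge1+\ln9$, we get $\Pr(\|M\|^2>1+\eta)\le2e^{-r}$.

We always have $\|M\|^2\le r$. With $\nu:=\lceil\ln(2r)/\ln(1+\eta)\rceil$ and $r$ large, it follows that
$$\mathbb E\operatorname{tr}\big[(MM^{\mathsf T})^\nu\big]\le r\big((1+\eta)^\nu+2e^{-r}r^\nu\big)\le2r(1+\eta)^\nu\le(1+\eta)^{2\nu}.$$
The trace is a polynomial of degree $2\nu$ in the signs. Its mean is therefore the same on any $2\nu$-wise independent sample space. Let $\mathcal S$ be an explicit such space, of size $(rhq)^{O(\nu)}$ [16]. Some $\Sigma\in\mathcal S$ then has $\|M\|^{2\nu}\le(1+\eta)^{2\nu}$. ∎

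### 4.5 From Label Cover to Data

*Proof of Theorem 5.*

**Step 1: Constants.** Let
$$B(c,d):=\begin{bmatrix}1&c\\c&d^2\end{bmatrix}.$$
If $d^2=1+2c^2$, this matrix is positive definite, and its condition number $\kappa'$ satisfies
$$K(\kappa')=\frac{(\operatorname{tr}B)^2}{4\det B}=1+c^2 .$$
Choose a rational $c>0$ with $\rho<1+c^2<K(\kappa)$. By continuity, there are rationals $d>1$ and $\eta\in(0,1)$ such that $B((1+\eta)c,d)$ is positive definite with condition number less than $\kappa$, and
$$1+c^2>\rho\,(1+2\eta c^2). \tag{6}$$

Apply Theorem 1, with this $\eta$, to a formula with $s$ clauses, and let $N$ be the number of edges. Instances of bounded size are solved directly. Take $\Gamma$ from Proposition 7, let $r$ be the least perfect square with $\Gamma r^2\ge N$, and set
$$q:=\Gamma r,\qquad n:=16hq=\Theta(\sqrt N).$$
Since $N\le rq\le2N$, we can duplicate some edges once so that there are exactly $rq$ of them. The value is now $1$ if the formula is satisfiable, and at most $2\eta$ otherwise. Split the edges into groups $1,\dots,r$ of size $q$.

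**Step 2: Linear conditions on $P$.** To each edge $t=(v,w)$ we attach a vector $u_t\in\mathbb R^h$, with marginals
$$p_{t,v}(a):=u_t(a),\qquad p_{t,w}(a):=\sum_{a':\,\pi_t(a')=a}u_t(a').$$
List the edges at each vertex $v$, on either side of the graph, in any order. For consecutive edges $t,t'$ and each label $a$, call the equation $p_{t,v}(a)=p_{t',v}(a)$ a *link*. Each edge occurs in at most $4h$ links.

Fix $\Sigma\in\mathcal S$. We divide the entries $P_{ik}$, with $i\le r$ and $k\ne i$, of a symmetric $n\times n$ matrix into three kinds.

- *Label entries* occupy columns $r+1,\dots,r+hq$. In row $i$, they are matched with the $hq$ pairs $(t,a)$ with $t$ in group $i$. They define
$$u_t(a):=\Sigma_{i,k-r}\,\sqrt q\,P_{ik}/c . \tag{7}$$
- *Wire entries* lie in the next $8hq$ columns. The links between different groups form a multigraph on $\{1,\dots,r\}$ of degree at most $4hq$. Greedy edge coloring assigns one of these columns to each such link, so that links sharing a group receive different columns. A link between groups $i,i'$ with column $k$ has the wire entries $P_{ik}$ and $P_{i'k}$.
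- All the remaining entries are *idle*.

Consider the following homogeneous linear conditions.

- (a) For $t$ in group $i$: $u_t(a)\ge0$ for all $a$, and $\sum_au_t(a)=P_{ii}$.
- (b) Every link within a group holds.
- (c) For a link $p_{t,v}(a)=p_{t',v}(a)$ between groups $i\neq i'$ with column $k$:
$$P_{ik}=n^{-2}p_{t,v}(a),\qquad P_{ki}=P_{ki'},\qquad P_{i'k}=n^{-2}p_{t',v}(a).$$
- (d) $P_{ki}=0$ whenever $P_{ik}$ is idle.

As written, each equation or inequality involves a single row of $P$. After splitting the equations, each becomes an inequality $e_i^{\mathsf T}Pb\le0$ for some row $i$ and some vector $b$ with $\|b\|=O(\sqrt n)$. A row $i\le r$ carries at most $(h+2)q+8hq+2r\le13hq$ inequalities. A row $i>r$ carries at most $2r$.

**Step 3: The data.** Set $d_k:=1$ for $k\le r$ and $d_k:=d$ otherwise. We take three kinds of samples $(x,y)$:

- a *constraint sample* $(e_i+n^{-14}e_j,\ n^7b)$ for each inequality $e_i^{\mathsf T}Pb\le0$;
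- a *test sample* $(e_i+n^{-14}e_j,\ e_i)$ for each $i\le r$;
- for each $k$ modulo $n$, a *diagonal sample*
$$\Big(\frac{e_k}{d_k}+\frac{e_{k+1}}{d_{k+1}},\ \ n^7\Big(\frac{e_k}{d_k}-\frac{e_{k+1}}{d_{k+1}}\Big)\Big).$$

The indices $j$ serve only to make the supports distinct. The at most $13hq+1$ samples of a row $i\le r$ receive different indices $j\in\{r+2,\dots,n-1\}$. For the rows $i>r$, arrange $r+1,\dots,n$ on a circle and use the indices that lie $2,\dots,2r+1$ steps after $i$. Since $n-r>2(2r+1)$, no support is repeated, and none equals the support of a diagonal sample.

Proposition 6 therefore applies to every $\mathcal Z\subseteq\Omega$ that contains the sample points. We take $\epsilon$ and $\lambda$ as specified there.

**Step 4: Satisfiable formulas.** Take a labeling that satisfies all edges, and let $u_t$ be the indicator of the label of the left endpoint of $t$. All links then hold. Define a symmetric $P$ by setting $P_{kk}=d_k^2$, choosing the label entries by (7) and the wire entries by (c), and setting all other entries to zero. Conditions (a)–(d) hold, and
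$$P=\begin{bmatrix}I&cM\\cM^{\mathsf T}&d^2I\end{bmatrix}+\Delta,\qquad\|\Delta\|\le1/n .$$
Here $\Delta$ contains the wire entries, and $M$ is $\Sigma\circ U/\sqrt q$ padded with zero columns. The $0$–$1$ matrix $U$ has $q$ ones in each row and does not depend on $\Sigma$.

Choose $\Sigma\in\mathcal S$ with $\|M\|\le1+\eta$. The quadratic form of the block matrix at $(\xi,\zeta)$ lies between the two numbers
$$\|\xi\|^2+d^2\|\zeta\|^2\pm2(1+\eta)c\,\|\xi\|\|\zeta\| .$$
Hence its spectrum lies between the eigenvalues of $B((1+\eta)c,d)$. For large $n$, a positive multiple of $P$ thus belongs to $\mathcal P_\kappa$, and $\|P\|,\|P^{-1}\|=O(1)$.

The diagonal samples contribute nothing to $\Phi(P)$. Each constraint sample has $(x^{\mathsf T}Py)_+=O(n^{-6})$, so together they contribute $o(1)$. For $i\le r$, we have $P_{ii}=1$ and $\|Pe_i\|^2\ge1+c^2$, which bounds the test samples. By Proposition 6,
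$$J^*_\kappa\le\frac{(1+o(1))\,r}{1+c^2}\qquad\text{for some }\Sigma\in\mathcal S. \tag{8}$$

**Step 5: Unsatisfiable formulas.** Let $\Sigma\in\mathcal S$ and $P\succ0$ be arbitrary, and suppose that $\Phi(P)\le r$. Scale $P$ so that $\max_kP_{kk}/d_k^2=1$. Then $\|P\|\le\operatorname{tr}P=O(n)$, and every sample satisfies
$$x^{\mathsf T}Py\le\sqrt r\,\|Px\|=O(n^{3/2}).$$
Dividing by $n^7$, we see from the constraint samples that (a)–(d) hold up to errors $O(n^{-5})$. The diagonal samples give
$$P_{k+1,k+1}/d_{k+1}^2\ge P_{kk}/d_k^2-O(n^{-5}).$$
Going around the cycle from the largest of these quotients, we find $P_{ii}=1+O(n^{-4})$ for all $i\le r$.

By (a), each $u_t$ is within $O(n^{-4})$ of a probability vector. By (b) and (c), each link holds up to $O(n^{-3})$. A vertex $v$ has at most $rq\le n^2$ edges, so all its marginals $p_{t,v}$ are within $O(1/n)$ of a single probability vector $p_v$.

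Label the vertices independently, with $v$ drawn from $p_v$. An edge $t=(v,w)$ is satisfied with probability
$$\sum_ap_v(a)\,p_w(\pi_t(a))\ge\|u_t\|^2-O(1/n),$$
because both factors are at least $u_t(a)-O(1/n)$. Since the value is at most $2\eta$, we get $\sum_t\|u_t\|^2\le(2\eta+o(1))\,rq$. The wire and idle entries are $O(n^{-2})$ by (c) and (d). Using (7), we conclude that
$$\sum_{i\le r}\|Pe_i\|^2\le(1+2\eta c^2+o(1))\,r .$$

The test sample of row $i$ has $x^{\mathsf T}Py=1+o(1)$ and $\|Px\|^2=\|Pe_i\|^2+o(1)$, uniformly in $i$, $\Sigma$ and $P$. The inequality between the arithmetic and harmonic means now gives $\Phi(P)\ge(1-o(1))\,r/(1+2\eta c^2)$. This bound is trivial when $\Phi(P)>r$. By Proposition 6,
$$J^*_\infty\ge\frac{(1-o(1))\,r}{1+2\eta c^2}\qquad\text{for every }\Sigma\in\mathcal S. \tag{9}$$

**Step 6: The grid and the running time.** The estimates (8) and (9) hold for $\mathcal Z=\Omega$. To obtain a grid, take the sample points together with the non-zero points of $\Omega\cap\frac{\alpha\beta}{2n}\mathbb Z^n$. If $z\in\Omega$ and $\|z\|\ge\beta$, rounding toward zero gives such a point $z'$ with
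$$\|z-z'\|<\alpha\beta/2\le\alpha\|z'\| .$$
So this set is an $(\alpha,\beta)$-grid. It has $2^{\Theta(n\log n)}$ points and can be listed in time $2^{O(n\log n)}$.

By (6), there is a rational constant $\theta$ with $1/(1+c^2)<\theta$ and $\rho\theta<1/(1+2\eta c^2)$. Set $\tau:=\theta r$. All numbers in the construction are rationals of $O(\log n)$ bits, because $q$ is a perfect square.

Suppose that an algorithm as in the theorem exists. Run it, with its time bound enforced, on the data of every $\Sigma\in\mathcal S$, and accept if it ever reports $J_\kappa^*\le\tau$. By (8) and (9), this decides the formula in time
$$s^{O(1)}+2^{O(\log^2n)}\big(2^{O(n\log n)}+2^{n^2/(\log n)^C}\big).$$
Since $n^2=O(s(\log s)^{C_0})$, this is $2^{o(s)}$ for $C=C_0+1$, which contradicts ETH. ∎

## 5 Numerical Example

We compare (1) with the estimator of Theorem 2 on an example that can be solved in closed form. For $\kappa\ge2$, let $f_0$ be the vector field of
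$$\dot z_1=-z_1+\kappa z_1z_2^2,\qquad\dot z_2=-z_2/\kappa-z_1^2z_2 .$$
We use the kernel $(1+z^{\mathsf T}z')^3$ and $\epsilon=1$, and we let $\mathcal Z$ contain the points $x^\pm:=(1,\pm1)$. With $P=\operatorname{diag}(1,\kappa)$ we have $z^{\mathsf T}Pf_0(z)=-\|z\|^2$, so $f_0\in\mathcal F_\kappa$.

At each of $x^\pm$ we take four measurements of $f_0$, with errors $\sigma(\pm1,\pm1)$, where $\sigma>0$. We let $\lambda\to0$, which is equivalent to repeating these measurements indefinitely. The fitting error of $f$ is
$$16\sigma^2+4\sum_\pm\|f(x^\pm)-f_0(x^\pm)\|^2 .$$
Thus $J^*_\kappa\to16\sigma^2$ and $E(f_0)\le\lambda\|f_0\|^2_{\mathcal H}$. Theorem 2 gives $J(\hat f)\to16\sigma^2$, and hence $\hat f(x^\pm)\to f_0(x^\pm)$.

In contrast, the fitting term of (1) is
$$8\sigma^2\operatorname{tr}(P^2)+4\sum_\pm\|Pf_0(x^\pm)-g(x^\pm)\|^2 .$$
Minimize this over $P\succeq I$ and the two vectors $g(x^\pm)$, subject to $(x^\pm)^{\mathsf T}g(x^\pm)\le-2$. The problem is strongly convex and invariant under the reflection $z_2\mapsto-z_2$, so its minimizer has $P=\operatorname{diag}(p_1,p_2)$. With $\mu:=1+1/\kappa$, the objective reduces to
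$$8\sigma^2(p_1^2+p_2^2)+4\big((\kappa-1)p_1-\mu p_2+2\big)_+^2 .$$
Therefore
$$p_1=1,\qquad p_2=\max\Big(1,\ \frac{\kappa\mu^2}{\mu^2+2\sigma^2}\Big)<\kappa .$$
The optimal vectors $g(x^\pm)$ are attained by $(-z_1+az_1z_2^2,\ -z_2-az_1^2z_2)\in\mathcal G$ for a suitable $a$. Hence $P$ and $g(x^\pm)$ in the solution of (1) converge to this minimizer as $\lambda\to0$. The limiting squared error of $P^{-1}g$ at each of the two points is
$$\tfrac14\,\mu^2(\kappa-p_2)^2(1+p_2^{-2})>0 .$$
So (1) is asymptotically biased at every positive noise level, although the prior is correct.

For $2\sigma^2=\mu^2$ we get $p_2=\kappa/2$, and the cost ratio of (1) tends to $(\kappa^2+20)/16$.

| $\kappa$ | Ratio of (1) in this example | Ratio of $\hat f$ in this example | Guarantee $K(\kappa)$ for all data |
|---|---|---|---|
| 4 | 2.25 | 1 | 1.5625 |
| 10 | 7.5 | 1 | 3.025 |
| 100 | 626.25 | 1 | 25.5025 |

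## 6 Conclusion

We have determined how much fit a tractable method must give up when a vector field is identified jointly with a quadratic Lyapunov function. One convex program loses at most the factor $(\kappa+1)^2/(4\kappa)$ and inherits the error bounds of kernel ridge regression when the prior is correct. Under ETH, any smaller factor is essentially as expensive as a search over all Lyapunov matrices. The upper bound holds for every diagonal kernel, whereas the lower bound uses cubic terms. Whether linear or quadratic models admit a better ratio remains open.
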